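# A one-competitor proof of the thresholding theorem for 2-phase image segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Berkels: thresholding a minimizer of his unconstrained convex energy at 1/2 yields a global minimizer of the 2-phase Mumford-Shah energy. The domain is any open set, and the two indicator functions are fixed, nonnegative and integrable. The proof compares the minimizer with one explicit perturbation and lets the size of the perturbation tend to zero. It starts from the definition of the total variation and needs no coarea formula, compactness theorem, comparison principle or subdifferential calculus. The same perturbation proves the thresholding theorem for the constrained model of Chan, Esedoḡlu and Nikolova and, under an integrability assumption, the one for general convex $C^1$ data terms.

## 1 Introduction

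Segmenting an image into two regions with the Mumford-Shah model [1] leads to a non-convex minimization problem over sets. Berkels [2, Theorem 3] showed that, for fixed indicator functions, this problem can be solved globally by minimizing an unconstrained convex energy and thresholding the result at 1/2. His proof applies a general theorem of Chambolle and Darbon, which carries all of the difficulty. The aim of this note is a direct proof. It consists of a classical inequality for the total variation, which we verify by integration by parts, the expansion of a square, and a passage to the limit.

### 1.1 Related work

Chan, Esedoḡlu and Nikolova [3] relax the problem to functions with values in $[0,1]$ and use the coarea formula to show that almost every superlevel set of a minimizer is optimal. An additional limit argument in [2, Theorem 1] covers every level in $[0,1)$.

The theorem invoked in [2] is due to Chambolle [4, 5] and Chambolle and Darbon [6]. Berkels, Effland and Rumpf [7, Proposition 2.1] write out its proof for the present model. They solve a set problem at each level, order the solutions with a comparison lemma from [8], and assemble them into a function. The coarea formula and strict convexity identify this function with the minimizer, and a limit in the level gives the threshold 1/2.

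The shortest earlier route that we know uses subgradients. Chambolle, Duval, Peyré and Poon [9, Proposition 3] show, in $L^2(\mathbb R^2)$, that a subgradient of the total variation at a function certifies the minimality of its level sets. The coarea and layer cake formulas give this for almost every level, and approximation gives the remaining nonzero levels. To obtain the theorem of [2] in this way, one must also derive the Euler-Lagrange inclusion for integrable data and compare the subgradient with the data term of the set problem.

Both routes pass through a continuum of set problems in order to treat one of them. The proof below deals only with the set problem at hand.

Our method is closest to the proof by Bombieri, De Giorgi and Giusti [10] that the superlevel sets of a function of least gradient are area minimizing, see also [11, Lemma 3.6]. We take from it the idea of splitting a thin layer off the function and rescaling it. In that setting there is no data term, the layer is itself a minimizer, and a stability theorem finishes the proof. On graphs, small shifts of the values on part of a superlevel set play a similar role, see e.g. Zhang [12, Lemma A.2]. What we add is a competitor that removes the layer and inserts the competing set in the same step, so that the data term is handled by a pointwise estimate. We are not aware of an earlier proof of the theorem along these lines.

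## 2 Splitting the total variation

Throughout, $\Omega\subset\mathbb R^n$ is open, $\nu>0$, and $f_1,f_2\in L^1(\Omega)$ satisfy $f_1,f_2\ge0$ a.e. We assume neither boundedness nor regularity of $\Omega$. A *test field* is a $\xi\in C_c^1(\Omega;\mathbb R^n)$ with $|\xi|\le1$. The total variation of $v\in L^1_{\rm loc}(\Omega)$ and the perimeter of a measurable set $A\subset\Omega$ are

$$J[v]:=\sup\Big\{\int_\Omega v\operatorname{div}\xi\,\mathrm dx\ \Big|\ \xi\text{ a test field}\Big\},\qquad \operatorname{Per}(A):=J[\chi_A].$$

As a supremum of continuous linear functionals, $J$ is subadditive, positively homogeneous and lower semicontinuous on $L^1_{\rm loc}(\Omega)$. The 2-phase Mumford-Shah energy is

$$E_{\rm MS}[A]:=\int_A f_1\,\mathrm dx+\int_{\Omega\setminus A}f_2\,\mathrm dx+\nu\operatorname{Per}(A).\tag{1}$$

*Remark 1.* For bounded $v$, let $E_{\rm CE}[v]:=\int_\Omega(f_1-f_2)v\,\mathrm dx+\nu J[v]$ be the energy of [3]. Then $E_{\rm MS}[A]=E_{\rm CE}[\chi_A]+\int_\Omega f_2\,\mathrm dx$, so sets can be compared by means of $E_{\rm CE}$.

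We need one further property of $J$. It is well known, and it holds because a pointwise convex combination of test fields, with smooth weights, is a test field.

**Lemma 1.** *If $T\in C^\infty(\mathbb R)$ satisfies $0\le T'\le1$ and $u\in L^1_{\rm loc}(\Omega)$, then*

$$J[T(u)]+J[u-T(u)]\le J[u].$$

*Proof.* Let $\xi,\eta$ be test fields, let $K$ be the union of their supports, and let $\rho_\delta$ be a standard even mollifier. For small $\delta$, the function $v:=\rho_\delta*u$ is smooth near $K$, and both $\zeta:=T'(v)\xi+(1-T'(v))\eta$ and $\rho_\delta*\zeta$ are test fields. Integration by parts gives

$$\int_K T(v)\operatorname{div}\xi+(v-T(v))\operatorname{div}\eta\,\mathrm dx=-\int_K\nabla v\cdot\zeta\,\mathrm dx=\int_\Omega u\operatorname{div}(\rho_\delta*\zeta)\,\mathrm dx\le J[u].$$

As $\delta\to0$ we have $v\to u$ in $L^1(K)$. Since $T$ is Lipschitz, the bound on the left-hand side persists with $u$ in place of $v$. Now take the supremum over $\xi$ and $\eta$. □

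## 3 Unconstrained 2-phase thresholding

The convex energy introduced in [2] is

$$E[u]:=\int_\Omega u^2f_1+(1-u)^2f_2\,\mathrm dx+\nu J[u].\tag{2}$$

We regard it as a map from $L^1_{\rm loc}(\Omega)$ to $[0,\infty]$. Minimization over $BV(\Omega)$ is covered by Remark 2.

To compare $\{u>\frac12\}$ with a set $A$, we remove from $u$ a layer of height $\epsilon$ just above the level $\frac12$ and add $\epsilon\chi_A$ instead. To describe the layer, fix a smooth step function $H\in C^\infty(\mathbb R)$ with

$$H=0\text{ on }(-\infty,0],\qquad H=1\text{ on }[2,\infty),\qquad 0\le H'\le1.$$

For example, mollify the ramp that rises linearly from 0 to 1 on $[\frac12,\frac32]$.

**Theorem 1** (Berkels [2, Theorem 3])**.** *For every minimizer $u$ of (2), the set $\Sigma:=\{u>\frac12\}$ minimizes (1) among all measurable subsets of $\Omega$.*

*Proof.* We have $E[u]\le E[0]<\infty$. It suffices to compare $\Sigma$ with a set $A$ of finite perimeter. For $\epsilon>0$, put

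$$h_\epsilon:=H\Big(\frac{u-\frac12}{\epsilon}\Big),\qquad d:=\chi_A-h_\epsilon,\qquad u_\epsilon:=u+\epsilon d.$$

Lemma 1 with $T(s)=\epsilon H((s-\frac12)/\epsilon)$ shows that $J[h_\epsilon]$ is finite and, together with subadditivity, that

$$J[u_\epsilon]\le J[u-\epsilon h_\epsilon]+\epsilon J[\chi_A]\le J[u]+\epsilon\big(J[\chi_A]-J[h_\epsilon]\big).\tag{3}$$

We have $|d|\le1$ everywhere, $d\ge0$ where $u\le\frac12$, and $d\le0$ where $u\ge\frac12+2\epsilon$. Hence $(2u-1)d\le4\epsilon$ on all of $\Omega$. Expanding the squares, we see that replacing $u$ by $u_\epsilon$ changes the integrand in (2) by

$$\epsilon(f_1-f_2)d+\epsilon(f_1+f_2)\big((2u-1)d+\epsilon d^2\big)\le\epsilon(f_1-f_2)d+5\epsilon^2(f_1+f_2).\tag{4}$$

Insert (3) and (4) into $0\le E[u_\epsilon]-E[u]$ and divide by $\epsilon$ to get

$$E_{\rm CE}[h_\epsilon]\le E_{\rm CE}[\chi_A]+5\epsilon\int_\Omega f_1+f_2\,\mathrm dx.\tag{5}$$

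As $\epsilon\to0$, the functions $0\le h_\epsilon\le1$ converge to $\chi_\Sigma$ pointwise, and thus in $L^1_{\rm loc}(\Omega)$. This includes the points of $\{u=\frac12\}$, because $H(0)=0$. Dominated convergence and the lower semicontinuity of $J$ turn (5) into $E_{\rm CE}[\chi_\Sigma]\le E_{\rm CE}[\chi_A]$. By Remark 1, this is the claim. □

*Remark 2.* Minimality of $u$ was used only against $0$ and $u_\epsilon$. If $u,\chi_A\in BV(\Omega)$, then $u_\epsilon\in BV(\Omega)$ by (3) and $0\le h_\epsilon\le\chi_\Sigma\le2|u|$. So the same proof applies when both problems are posed in $BV(\Omega)$. If $\Omega$ has finite measure, this class contains every set of finite perimeter. Otherwise it contains those of finite measure.

*Remark 3.* The proofs in [2, 7] first make $f_1,f_2$ positive by adding the same function to both. This preserves the minimizers of (1), but it changes the energy (2). Our proof has no such step. It applies to every minimizer for the given data, even if $f_1+f_2$ vanishes on a set of positive measure and the minimizer is not unique.

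## 4 Convex data terms and constraints

The proof of Theorem 1 is complete at this point. We now show that its competitor also handles the other two thresholding results discussed in [2], which are treated separately there.

Let $\Psi:\Omega\times\mathbb R\to\mathbb R$ be measurable in the first variable and convex and $C^1$ in the second. For $v\in L^1_{\rm loc}(\Omega)$, set

$$F[v]:=\int_\Omega\Psi(x,v(x))\,\mathrm dx+\nu J[v].$$

Here $F[v]:=+\infty$ if $J[v]=\infty$ or if the positive part of $\Psi(\cdot,v)$ is not integrable.

**Theorem 2.** *Let $I\subset\mathbb R$ be an interval, and let $u$ minimize $F$ among the functions with values in $I$, with $F[u]$ finite. Let $c<c'$ be points of $I$ such that $g:=\partial_s\Psi(\cdot,c)$ and $\partial_s\Psi(\cdot,c')$ belong to $L^1(\Omega)$. Then $\{u>c\}$ minimizes*

$$\int_A g\,\mathrm dx+\nu\operatorname{Per}(A)$$

*among all measurable $A\subset\Omega$.*

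*Proof.* Let $\operatorname{Per}(A)<\infty$ and $0<3\epsilon\le c'-c$. Define $h_\epsilon$, $d$ and $u_\epsilon$ as before, with $c$ in place of $\frac12$. Then (3) still holds.

Where $d<0$, we have $h_\epsilon>0$ and so $u>c$. Since $H(s)\le s$ for $s\ge0$, this gives $c\le u_\epsilon\le u$. Where $d>0$, we have $h_\epsilon<1$ and so $u<c+2\epsilon$, which gives $u\le u_\epsilon\le c+3\epsilon$. Thus $u_\epsilon$ takes values in $I$. By convexity and the same two bounds,

$$\Psi(\cdot,u_\epsilon)-\Psi(\cdot,u)\le\epsilon d\,\partial_s\Psi(\cdot,u_\epsilon)\le\epsilon gd+\epsilon\omega_\epsilon,\qquad\omega_\epsilon:=\partial_s\Psi(\cdot,c+3\epsilon)-g\ge0.$$

Together with (3) and $F[u]\le F[u_\epsilon]$, this yields

$$\int_\Omega gh_\epsilon\,\mathrm dx+\nu J[h_\epsilon]\le\int_A g\,\mathrm dx+\nu\operatorname{Per}(A)+\int_\Omega\omega_\epsilon\,\mathrm dx.$$

The functions $\omega_\epsilon$ tend to 0 pointwise and are dominated by $\partial_s\Psi(\cdot,c')-g\in L^1(\Omega)$. We conclude by letting $\epsilon\to0$ as in the proof of Theorem 1. □

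For $I=[0,1]$, $\Psi(x,s)=(f_1(x)-f_2(x))s$ and $c'=1$, this is the theorem of Chan, Esedoḡlu and Nikolova for every $c\in[0,1)$, i.e. [2, Theorem 1]. For $I=\mathbb R$ it gives, under the stated finiteness and integrability assumptions, the conclusion of the theorem of Chambolle and Darbon quoted as [2, Theorem 2], with convexity in place of uniform convexity.
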